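\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Capa}{Cap}

\title{Additive Sample Complexity on Every Support\\ in One-Bit Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

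\begin{document}
\maketitle

\begin{abstract}
One-bit compressed sensing (1bCS) asks for the direction of a $k$-sparse vector in $\R^n$, to accuracy $\epsilon$, from the signs of nonadaptive linear measurements. The standard universal schemes use about $\frac k\epsilon\log\frac nk$ measurements. Three papers announced bounds in which the cost $k/\epsilon$ of accuracy is only added to the cost of locating the support, and all three turned out to share an error. We prove that an additive bound does hold outside a very thin set of signals. A single matrix with $\cO(k\log\frac nk+\frac k\epsilon\log\log\frac nk)$ rows recovers, on \emph{every} support, \emph{all} real signals outside a set of small capacity, which fits in at most $\log\frac{en}k$ small spherical caps. Gaussian rows alone need $\Omega(\frac k\epsilon\log\frac nk)$ measurements for this capacity guarantee, so first recovering a superset of the support gives a provable asymptotic gain. For a worst-case support with uniformly random amplitudes, we show that the sample complexity is $\Theta(k\log\frac nk+\frac k\epsilon)$.
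\end{abstract}

\section{Introduction}

A sparse signal can be reconstructed from far fewer linear measurements than it has coordinates, and this remains true when only the sign of each measurement is kept. The latter problem is one-bit compressed sensing \cite{BB08}. We observe $\sign(M\bx)$ for an unknown $k$-sparse unit vector $\bx\in\R^n$, and want to estimate $\bx$ within Euclidean distance $\epsilon$. The matrix $M$ is usually fixed once, in hardware, so the most useful guarantees allow the signal to be chosen with knowledge of $M$.

The task has two parts. Locating the support costs about $k\log\frac nk$ measurements, and estimating the amplitudes on a known support costs about $k/\epsilon$. It is natural to give each part its own block of rows and hope that the costs add. The difficulty is that the second block must serve all $\binom nk$ supports, and a union bound over them multiplies its size by $\log\frac nk$.

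In this paper we show that this factor is spent on very few signals. If it is left out, then even on the worst support the decoder can fail only near a handful of points.

\paragraph{Prior Results.}
A matrix is \emph{universal} if it recovers all $k$-sparse signals. Jacques et al.\ \cite{JLBB13} and Gopi et al.\ \cite{GNJN13} showed that $\widetilde{\cO}(\frac k\epsilon\log\frac nk)$ measurements suffice, and efficient decoders with this sample complexity were later found \cite{MM22,CY24}. Acharya, Bhattacharyya and Kamath \cite{ABK17} proved the lower bound $\Omega(k\log\frac nk+\frac k\epsilon)$ and asked for the correct order. The gap between guarantees for one signal and for all signals has also been studied for general nonlinear measurements \cite{ABC26}.

Flodin, Gandikota and Mazumdar \cite{FGM19} introduced the \emph{superset technique}. A group testing matrix with $\cO(k\log\frac nk)$ rows confines the support to $\cO(k)$ coordinates, and Gaussian rows estimate the signal there. For a random signal that is independent of the matrix, they obtain $\cO(k\log\frac nk+\frac k\epsilon\log\frac k\epsilon)$ measurements. Superset recovery for signals whose entries can cancel was studied further in \cite{MMP22}.

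\begin{remark}
The universal bounds $\widetilde{\cO}(k^3\log\frac nk+\frac k\epsilon)$ and $\widetilde{\cO}(k^2\log\frac nk+\frac k\epsilon)$ were stated in \cite{GNJN13} and \cite{ABK17}, and early versions of \cite{FGM19} claimed a corresponding improvement for nonnegative signals. As the corrected version of \cite{FGM19} explains, all three arguments miss the factor $\log\frac nk$ in the second block. After the correction, the superset technique only matches the universal bound for a plain Gaussian matrix.
\end{remark}

\paragraph{Our Results.}
We consider one fixed matrix and require a guarantee on every support. To our knowledge, the only upper bound previously available for any of the guarantees below was the universal one.

\begin{enumerate}
\item Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}) bounds the potential-theoretic \emph{capacity} of the set of signals that are not recovered. For any constant $\sigma>0$, with $\cO(k\log\frac nk+\frac k\epsilon\log\log\frac nk)$ rows, this set has capacity at most $\sigma$ on each support and lies in at most $\log\frac{en}k$ caps of radius $\sigma$. An adversary who knows the matrix may therefore choose both the support and the distribution of the amplitudes. Recovery is still likely if that distribution has $\log\log\frac nk+\cO(1)$ nats of min-entropy at resolution $\sigma$.

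\item If the measurements have fixed thresholds, the norm of the signal can supply all of this randomness. With an additive number of rows, up to a factor $\log\log\frac nk$, \emph{every} $k$-sparse direction is recovered for $99\%$ of the norms in $[1,2]$ (Corollary~\ref{cor:gain}).

\item For a worst-case support with amplitudes uniform on the sphere, $\Theta(k\log\frac nk+\frac k\epsilon)$ measurements are necessary and sufficient (Theorems~\ref{thm:uniform} and~\ref{thm:lower}). This strengthens the bound of \cite{FGM19} from a random support to all supports at once, and removes its factor $\log\frac k\epsilon$.

\item The superset step is essential. With Gaussian rows only, the capacity guarantee requires $\Omega(\frac k\epsilon\log\frac nk)$ measurements under any decoder (Theorem~\ref{thm:gauss}).
\end{enumerate}

The idea is as follows. With $m$ Gaussian rows, a failure at $\bx$ means that part of a thin slab around $\bx^\perp$ contains no row. This has probability about $e^{-\epsilon m}$, which is too large for a union bound over supports. However, points that are far apart have nearly disjoint slabs, so $J$ scattered failures on one support have probability about $e^{-J\epsilon m}$. The union bound then limits $J$ to about $k\log\frac nk/(\epsilon m)$.

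We do not settle the fully universal question of \cite{ABK17}. For our matrices the exceptional sets cannot all be empty unless the product bound is paid (Remark~\ref{rem:nonempty}). We also do not know whether the factor $\log\log\frac nk$ is needed. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\footnotesize
\caption{Bounds for $\epsilon$-approximate recovery of $k$-sparse real signals}
\label{tab}
\begin{tabular}{lll}
\toprule
Guarantee & UB & LB\\
\midrule
All signals & $\widetilde{\cO}(\frac k\epsilon\log\frac nk)$ \cite{JLBB13,GNJN13} & $\Omega(k\log\frac nk+\frac k\epsilon)$ \cite{ABK17}\\[2pt]
Every support, outside a set of small capacity & $\cO(k\log\frac nk+\frac k\epsilon\log\log\frac nk)^*$ & $\Omega(k\log\frac nk+\frac k\epsilon)^*$\\[2pt]
\quad the same, with Gaussian rows only & $\widetilde{\cO}(\frac k\epsilon\log\frac nk)$ \cite{JLBB13} & $\Omega(\frac k\epsilon\log\frac nk)^*$\\[2pt]
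Every support, uniform amplitudes & $\cO(k\log\frac nk+\frac k\epsilon)^*$ & $\Omega(k\log\frac nk+\frac k\epsilon)^*$\\
\bottomrule
\end{tabular}\\[2pt]
$^*$Proved here.
\end{table}

\section{Definitions}

Throughout, $1\le k\le n$ and $0<\epsilon\le\frac12$. Logarithms are natural, and $c,C,c_0,C_1,\dots$ are positive absolute constants. A \emph{support} is a nonempty set $S\subseteq[n]$ with $|S|\le k$. We put
\[
h=k\log\frac{en}{k},
\]
so there are at most $e^h$ supports. As in \cite{FGM19}, $\sign$ takes values in $\{-1,0,1\}$; a two-valued sign costs a factor of two. A decoder $f$ \emph{recovers} a unit vector $\bx$ if $\|f(\sign(M\bx))-\bx\|_2\le\epsilon$.

For $U\subseteq[n]$, let $\Sigma_U$ be the sphere of unit vectors supported inside $U$. For unit vectors we write
\[
d(\bx,\by)=\sqrt{1-\ip{\bx}{\by}^2}=\tfrac1{\sqrt2}\|\bx\bx^T-\by\by^T\|_F
\]
for the sine of their angle. It obeys the triangle inequality and is at most $\|\bx-\by\|_2$. A \emph{cap} of radius $r$ is a closed ball for $d$, so it includes its antipodal image.

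\begin{definition}
Let $\rho>0$. The \textbf{energy} of a probability measure $\nu$ on $\Sigma_S$ is
\[
\En_\rho(\nu)=\E\,\frac1{\rho+d(\bx,\bx')},\qquad \bx,\bx'\sim\nu\text{ independent}.
\]
The \textbf{capacity} $\Capa_\rho(B)$ of a Borel set $B\subseteq\Sigma_S$ is the supremum of $1/\En_\rho(\nu)$ over probability measures $\nu$ on $B$, with $\Capa_\rho(\emptyset)=0$.
\end{definition}

A single point has capacity $\rho$, and a cap of radius $r$ has capacity at most $\rho+2r$. Small capacity is much stronger than small volume, as the next lemma shows.

\begin{lemma}\label{lem:cap}
Suppose $\Capa_\rho(B)\le\kappa$. Then
\begin{enumerate}
\item[(a)] $B$ is covered by at most $2\kappa/\rho$ caps of radius $2\kappa$, and $B$ is empty if $\kappa<\rho$;
\item[(b)] $\pi(B)\le\sqrt{\kappa\,\En_\rho(\pi)}$ for every probability measure $\pi$ on $\Sigma_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
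If $J$ points of $B$ have pairwise distances above $2\kappa$, the uniform measure on them gives $\frac1\kappa\le\frac1{J\rho}+\frac1{2\kappa}$, so $J\le2\kappa/\rho$. A maximal such set gives the cover. A nonempty set has capacity at least $\rho$, which completes (a). For (b), conditioning $\pi$ on $B$ gives a measure on $B$ of energy at most $\En_\rho(\pi)/\pi(B)^2$.
\end{proof}

Our matrices are built from the following two objects. For a binary matrix and a set $T$ of columns, $\Gamma(T)$ denotes the set of rows that have a one in some column of $T$.

\begin{definition}
A binary matrix with $n$ columns is an \textbf{expander} if all columns have the same number $D\ge1$ of ones and $|\Gamma(T)|\ge\frac45D|T|$ whenever $|T|\le2k$.
\end{definition}

Expanders with $\cO(h)$ rows exist \cite[Section 13.2]{FR13}. If $2k>n$, the identity matrix will do.

\begin{definition}
Let $w$ be a positive integer with $\rho=w\epsilon\le1$. A \textbf{fan} of width $\rho$ consists of the $w$ rows
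\[
\ba,\quad\ba+\epsilon\bb,\quad\dots,\quad\ba+(w-1)\epsilon\bb,
\]
where $\ba,\bb$ are independent standard Gaussian vectors in $\R^n$. We identify the fan with the pair $(\ba,\bb)$.
\end{definition}

A fan of width $\epsilon$ is a single Gaussian row. A wider fan finely quantizes the ratio $\ip\ba\bx/\ip\bb\bx$ on a short interval, and is a truncated form of phase quantization \cite{Bou13}.

\section{Upper Bounds for Recovery on Every Support}

We use $M=\begin{bmatrix}M^{(1)}\\ M^{(2)}\end{bmatrix}$, where $M^{(1)}$ is a fixed expander with $\cO(h)$ rows and $M^{(2)}$ consists of $N\ge2k$ independent fans of width $\rho$. Thus $M$ has $\cO(h)+N\rho/\epsilon$ rows.

The first block must produce a superset of the support even when entries of the signal cancel. For this we use the erasure-finding step of Viderman's decoder for expander codes \cite{Vid13}. Given a set $R$ of rows of $M^{(1)}$, start from $T=\emptyset$ and keep adding to $T$ any column that has at least $D/2$ of its ones in $R\cup\Gamma(T)$. Call the final set $\cl(R)$. It is the smallest set closed under this rule, so it does not depend on the order of the additions and is monotone in $R$. For a support $S$, define
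\[
U(S)=\cl(\Gamma(S))\supseteq S .
\]

\begin{lemma}\label{lem:superset}
For every support $S$ we have $|U(S)|<2|S|$. For every $\bx\in\Sigma_S$, the set $\hat S=\cl(\supp(M^{(1)}\bx))$ satisfies $\supp(\bx)\subseteq\hat S\subseteq U(S)$.
\end{lemma}
\begin{proof}
Compute $U(S)$ by adding the columns of $S$ first. Each later column brings at most $D/2$ new rows. If the process reached a set $T$ of size $2|S|$, we would have $|\Gamma(T)|\le\frac32D|S|=\frac34D|T|$, contrary to expansion. The inclusion $\hat S\subseteq U(S)$ follows from monotonicity.

Suppose that $T=\supp(\bx)\setminus\hat S$ is nonempty. At least $2|\Gamma(T)|-D|T|\ge\frac35D|T|$ rows meet $T$ exactly once. Hence some $j\in T$ is the only element of $T$ in at least $\frac35D$ of its rows. Each of these rows either lies in $\Gamma(\hat S)$, or meets $\supp(\bx)$ only in $j$ and so has a nonzero outcome. The rule would therefore add $j$ to $\hat S$, a contradiction.
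\end{proof}

The decoder computes $\hat S$, finds any $\by$ supported in $\hat S$ with $\sign(M^{(2)}\by)=\sign(M^{(2)}\bx)$, and normalizes it. After scaling, this is a linear feasibility problem in fewer than $2k$ variables. Almost surely every set of at most $2k$ columns of $M^{(2)}$ is linearly independent, and we assume this from now on. Then $M^{(2)}\bx\ne0$, so $\by$ is neither zero nor a negative multiple of $\bx$.

Next we describe what a failure looks like. For orthogonal unit vectors $\bx,\bv$, let
\[
W(\bx,\bv)=\bigl\{(\ba,\bb):\ -\rho\le\ip\ba\bx<0,\quad 1\le\ip\bb\bx\le2,\quad \ip\ba\bv>2,\quad \ip\bb\bv\ge0\bigr\}.
\]
The \emph{exceptional set} $B_S$ consists of those $\bx\in\Sigma_S$ for which there is a $\bv\in\Sigma_{U(S)}$, orthogonal to $\bx$, such that none of the $N$ fans lies in $W(\bx,\bv)$. This set is semialgebraic, and in particular Borel.

\begin{lemma}\label{lem:fail}
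The decoder recovers every $\bx\in\Sigma_S\setminus B_S$.
\end{lemma}
\begin{proof}
Suppose the output $\by\in\Sigma_{U(S)}$ has $\|\bx-\by\|_2>\epsilon$. Write $\by=\cos\theta\,\bx+\sin\theta\,\bv$ with $\bv\in\Sigma_{U(S)}$ orthogonal to $\bx$ and $\epsilon<\theta<\pi$. The vector
\[
\bx+\epsilon\bv=(1-\epsilon\cot\theta)\,\bx+\frac{\epsilon}{\sin\theta}\,\by
\]
is a positive combination of $\bx$ and $\by$, so it has the same signs as $\bx$ under $M^{(2)}$.

Suppose some fan $(\ba,\bb)$ lies in $W(\bx,\bv)$. The numbers $t_j=\ip{\ba+j\epsilon\bb}{\bx}$ satisfy $t_0<0\le t_w$ and increase in steps of at most $2\epsilon$. So $-2\epsilon\le t_j<0$ for some $0\le j<w$. For this row, $\ip{\ba+j\epsilon\bb}{\bx+\epsilon\bv}>t_j+2\epsilon\ge0$, and the signs differ. Hence no such fan exists and $\bx\in B_S$.
\end{proof}

The central estimate says that failures at scattered points behave like independent events. Fix a small absolute constant $\gamma>0$, specified in Appendix~\ref{app:key}. Call a tuple $(\bz_1,\dots,\bz_J)$ of unit vectors \emph{scattered} if
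\[
\sum_{j\ne i}\frac{\rho}{\rho+d(\bz_i,\bz_j)}\le\gamma\qquad\text{for every }i .
\]
Let $B_S^+$ be the set of points of $\Sigma_S$ within Euclidean distance $\rho$ of some point of $B_S$. The following lemma is proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
For every support $S$ and every fixed scattered tuple $(\bz_1,\dots,\bz_J)$ in $\Sigma_S$,
\[
\Pr\bigl[\bz_1,\dots,\bz_J\in B_S^+\bigr]\le\exp\bigl(-J(c_1\rho N-C_1k)\bigr).
\]
\end{lemma}

We now pass from fixed tuples to all supports at once, in the spirit of the derivation of concentration bounds from direct product estimates \cite{IK10}. The hypothesis of the next lemma does not involve $n$.

\begin{lemma}\label{lem:energy}
Fix a probability measure $\mu_S$ on $\Sigma_S$ for each support $S$, and a number $K\ge1$. Suppose $\rho N\ge C_2(k+\log K)$. With probability at least $1-e^{-h}$, for every support $S$ and every probability measure $\nu$ on $B_S^+$ with $\nu\le K\mu_S$,
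\[
\frac1{\En_\rho(\nu)}\le\frac{C_3h}{N}.
\]
\end{lemma}
\begin{proof}
Put $\Delta=c_1\rho N-C_1k$, and let $X_{S,J}$ be the $\mu_S^{\otimes J}$-measure of the set of scattered $J$-tuples with all entries in $B_S^+$. By Lemma~\ref{lem:key} and Fubini's theorem, $\E X_{S,J}\le e^{-J\Delta}$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:all}
X_{S,J}\le e^{2h+J-J\Delta}\qquad\text{for all supports $S$ and all }J\ge1,
\end{equation}
except with probability at most $e^h\sum_{J\ge1}e^{-2h-J}\le e^{-h}$. Assume \eqref{eq:all}.

Given $S$ and $\nu$, write $\En=\En_\rho(\nu)$ and take
\[
J=\max\Bigl\{1,\Bigl\lfloor\frac{\gamma}{8\rho\En}\Bigr\rfloor\Bigr\}\ \ge\ \frac{\gamma}{16\rho\En}.
\]
We claim that $J$ independent samples from $\nu$ are scattered with probability at least $8^{-J}$. This is trivial if $J=1$. Otherwise draw $2J$ samples. The sum of $\rho/(\rho+d(\bz_i,\bz_j))$ over all ordered pairs $i\ne j$ has expectation at most $4J^2\rho\En\le\gamma J/2$. With probability at least $\frac12$ the sum is at most $\gamma J$. In that case at least $J$ indices $i$ contribute at most $\gamma$ each, and any $J$ of these form a scattered tuple. There are at most $4^J$ index sets of size $J$, and they are scattered with equal probability. This probability is thus at least $\frac12 4^{-J}$, proving the claim.

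Since $\nu$ lives on $B_S^+$ and $\nu^{\otimes J}\le K^J\mu_S^{\otimes J}$, the claim gives $8^{-J}\le K^JX_{S,J}$. By \eqref{eq:all},
\[
J(\Delta-1-\log8-\log K)\le2h .
\]
If $C_2$ is large enough, the bracket is at least $c_1\rho N/2$. Hence $J\le4h/(c_1\rho N)$ and $1/\En\le16\rho J/\gamma\le64h/(c_1\gamma N)$.
\end{proof}

Taking each $\mu_S$ to be uniform on a net gives our main theorem.

\begin{theorem}\label{thm:main}
Let $M=\begin{bmatrix}M^{(1)}\\ M^{(2)}\end{bmatrix}$ consist of an expander with $\cO(h)$ rows and $N\ge C\frac k\rho\log\frac3\rho$ independent fans of width $\rho$. With probability at least $1-e^{-h}$, the following holds for all supports $S$ simultaneously. The decoder recovers every signal in $\Sigma_S\setminus B_S$, and
\[
\Capa_\rho(B_S)\le\frac{C\,k\log(en/k)}{N}.
\]
\end{theorem}
\begin{proof}
The first statement is Lemma~\ref{lem:fail}. For the second, let $\mu_S$ be uniform on a Euclidean $\rho$-net of $\Sigma_S$ with at most $K=(3/\rho)^k$ points, and apply Lemma~\ref{lem:energy}. Given a probability measure $\nu$ on $B_S$, let $\nu'$ be its image under rounding to a nearest net point. Then $\nu'$ lives on $B_S^+$ and $\nu'\le K\mu_S$. Rounding changes each distance by at most $2\rho$, so $\En_\rho(\nu')\le3\En_\rho(\nu)$. Therefore $1/\En_\rho(\nu)\le3C_3h/N$.
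\end{proof}

\begin{remark}
For $\rho=\epsilon$, the second block is the Gaussian block of \cite{FGM19}. With only $\cO(\frac k\epsilon\log\frac1\epsilon)$ Gaussian rows, the failures on each support lie in $\cO(\log\frac{en}k)$ caps of radius $\cO(\epsilon\log\frac{en}k)$. More generally, a second block with $m_2=N\rho/\epsilon$ rows leaves $\cO(h/(\epsilon m_2))$ caps by Lemma~\ref{lem:cap}(a). Taking $\rho\ge\frac12$ and $N$ a large multiple of $h$ leaves none, which gives universal recovery with $\cO(\frac k\epsilon\log\frac{en}k)$ rows.
\end{remark}

The width of the fans lets us use a net that stays coarse as $\epsilon\to0$. Choosing it well gives the bound announced in the introduction.

\begin{corollary}\label{cor:main}
Let $0<\sigma\le\frac12$ and $L=\frac1\sigma\log\frac{en}k$. There are a width $\rho\ge1/L$ and a matrix with
\[
m=\cO\Bigl(\frac k\sigma\log\frac{en}k+\frac k\epsilon\log\min\Bigl\{L,\frac1\epsilon\Bigr\}\Bigr)
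\]
rows such that $\Capa_\rho(B_S)\le\sigma/2$ for every support $S$. In particular, for every support $S$:
\begin{enumerate}
\item[(a)] all signals in $\Sigma_S$ outside at most $\log\frac{en}k$ caps of radius $\sigma$ are recovered;
\item[(b)] a signal drawn from any distribution $\pi$ on $\Sigma_S$, which may depend on the matrix, is recovered with probability at least $1-\sqrt{\sigma\En_\rho(\pi)/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $w=\lceil1/(\epsilon L)\rceil$, so that $\max\{\epsilon,1/L\}\le\rho\le\epsilon+1/L\le1$. Apply Theorem~\ref{thm:main} with $N=\lceil2CkL+C\frac k\rho\log\frac3\rho\rceil$. Since $kL=h/\sigma$, the capacity is at most $\sigma/2$. The second block has
\[
\frac{N\rho}\epsilon=\cO\Bigl(\frac{kL\rho}\epsilon+\frac k\epsilon\log\frac3\rho\Bigr)
\]
rows. Here $kL\rho/\epsilon\le kL+k/\epsilon$ and $1/\rho\le\min\{L,1/\epsilon\}$, which gives the bound on $m$. Parts (a) and (b) follow from Lemma~\ref{lem:cap}, using $\sigma/\rho\le\sigma L=\log\frac{en}k$.
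\end{proof}

A set of small capacity cannot contain much of any circular arc, so one free real parameter is enough to avoid it. When the measurements have thresholds, as in \cite{KSW16}, the norm of the signal is such a parameter.

\begin{corollary}\label{cor:gain}
Let $\Lambda=\log(2+\log\frac{en}k)$. There are $A\in\R^{m\times n}$ and $\boldsymbol\tau\in\R^m$, with $m=\cO\bigl((k\log\frac{en}k+\frac k\epsilon)\Lambda\bigr)$, and a decoder with the following property. For every $k$-sparse unit vector $\bx$, and all $g\in[1,2]$ outside a set of measure $0.01$, the decoder recovers $\bx$ from $\sign(gA\bx+\boldsymbol\tau)$ without knowing $g$.
\end{corollary}
\begin{proof}
Let $[A\ \boldsymbol\tau]$ be the matrix of Corollary~\ref{cor:main} for dimension $n+1$, sparsity $k+1$ and accuracy $\epsilon/3$. The observations are those of the unit vector $\mathbf p(g)=(g\bx,1)/\sqrt{1+g^2}$. Its first $n$ coordinates have norm at least $1/\sqrt2$. So if $\mathbf p(g)$ is recovered, normalizing the first $n$ coordinates of the estimate gives $\bx$ within $2\sqrt2\,\epsilon/3\le\epsilon$.

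Let $\pi$ be the law of $\mathbf p(g)$ for $g$ uniform in $[1,2]$. We have
\[
d(\mathbf p(g),\mathbf p(g'))=\frac{|g-g'|}{\sqrt{(1+g^2)(1+g'^2)}}\ge\frac{|g-g'|}5,
\qquad
\En_\rho(\pi)\le\int_{-1}^1\frac{dt}{\rho+|t|/5}\le10\log(1+L).
\]
By Corollary~\ref{cor:main}(b), the failure probability is at most $\sqrt{5\sigma\log(1+L)}$. This is at most $0.01$ for $\sigma=c/\Lambda$ with $c$ small enough, and then $\log L=\cO(\Lambda)$.
\end{proof}

\section{Uniform Amplitudes on a Worst-Case Support}

In \cite{FGM19}, random signals are generated by choosing a support and then a uniform point of its sphere. Here we keep the uniform amplitudes but let the support depend on the matrix. No net is needed in this setting, and the resulting bound is optimal. From now on $\mu_S$ is the uniform measure on $\Sigma_S$.

\begin{lemma}\label{lem:sphere}
Let $s=|S|\ge3$. A cap of radius $r$ has $\mu_S$-measure at most $r^{s-1}$. If $\nu$ is $\mu_S$ conditioned on a set of measure $\delta>0$, then $\En_\rho(\nu)\le2\delta^{-1/(s-1)}$ for every $\rho$.
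\end{lemma}
\begin{proof}
For fixed $\bz\in\Sigma_S$ and $\bx\sim\mu_S$, the variable $d(\bx,\bz)^2$ has law $\mathrm{Beta}(\frac{s-1}2,\frac12)$. Its density relative to $\mathrm{Beta}(\frac{s-1}2,1)$ is increasing, so it is stochastically larger. The latter law has distribution function $t^{(s-1)/2}$, which gives the first claim. With $r_0=\delta^{1/(s-1)}$, it follows that
\[
\E_{\bx\sim\nu}\frac1{d(\bx,\bz)}\le\int_0^\infty\min\{1,(r/r_0)^{s-1}\}\,\frac{dr}{r^2}=\frac1{r_0}\Bigl(\frac1{s-2}+1\Bigr)\le\frac2{r_0}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $M$ consist of an expander with $\cO(h)$ rows and $N\ge Ck/\epsilon$ independent standard Gaussian rows. With probability at least $1-e^{-h}$, for every $S$ with $3\le|S|\le k$, the decoder fails on at most a fraction
\[
\max\Bigl\{e^{-c\epsilon N},\ \Bigl(\frac{Ch}N\Bigr)^{|S|-1}\Bigr\}
\]
of $\Sigma_S$. In particular, $\cO(k\log\frac{en}k+\frac k\epsilon)$ rows give failure fraction at most $2^{-|S|}$ on every such support.
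\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:energy} with $\rho=\epsilon$ and $K=\exp(\epsilon N/(2C_2))$. Let $\delta=\mu_S(B_S)$. If $\delta\ge1/K$, then the measure $\nu$ obtained by conditioning $\mu_S$ on $B_S$ satisfies $\nu\le K\mu_S$. Lemmas~\ref{lem:energy} and~\ref{lem:sphere} then give $\frac12\delta^{1/(|S|-1)}\le C_3h/N$. By Lemma~\ref{lem:fail}, the failure fraction is at most $\delta$.
\end{proof}

The matching lower bound adapts the counting arguments of \cite{JLBB13,ABK17} to decoders that may fail half of the time. We prove it in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $\epsilon\le1/400$. If a matrix with $m$ rows and a decoder recover at least half of $\Sigma_S$ for every $S$ of size $k$, then $m=\Omega(k\log\frac{en}k+\frac k\epsilon)$.
\end{theorem}

By Lemmas~\ref{lem:cap}(b) and~\ref{lem:sphere}, this lower bound also applies to any scheme whose failure sets have capacity at most $1/8$.

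\section{Necessity of the Superset Step}

We now show that the first block cannot be omitted from Corollary~\ref{cor:main}. We use a standard packing bound.

\begin{fact}[{\cite[Lemma 10.12]{FR13}}]\label{fact:pack}
For $s<n$, there are at least $(n/(4s))^{s/2}$ subsets of $[n]$ of size $s$ whose pairwise intersections have size less than $s/2$.
\end{fact}

\begin{theorem}\label{thm:gauss}
Let $k\ge9$, $n\ge Ck$ and $\epsilon\le\frac14$. Let $M$ have $m\le c\,\frac k\epsilon\log\frac{en}k$ rows, each a positive multiple of a standard Gaussian vector, with arbitrary dependence between the rows. With probability at least $\frac12$, for every decoder there are a support $S$ and a distribution $\pi$ on $\Sigma_S$, with $\En_\rho(\pi)\le4$ for all $\rho$, under which the decoder fails with probability at least $\frac12$. In particular, its failure set in $\Sigma_S$ has capacity at least $1/16$.
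\end{theorem}
\begin{proof}
Let $s=\lfloor k/3\rfloor$ and $S_0=[s]$. Apply Fact~\ref{fact:pack} to $[n]\setminus S_0$ and normalize the indicator vectors. This gives a set $V$ of $s$-sparse unit vectors at pairwise distances above $1$, with $\log|V|=\Omega(h)$. Draw $\bx_0\sim\mu_{S_0}$ and a uniform $\bv\in V$, independently of each other and of $M$, and put
\[
\bx=\frac{\bx_0+4\epsilon\bv}{\sqrt{1+16\epsilon^2}} .
\]
For fixed $\bx_0$, different $\bv$ give signals more than $2\epsilon$ apart. So $\bx_0$ and a successful estimate of $\bx$ together determine $\bv$.

The $i$th outcome is $Y_i=\sign(g_i+4\epsilon g_i')$, where $g_i$ and $g_i'$ are the inner products of the underlying standard Gaussian row with $\bx_0$ and $\bv$. They are independent standard Gaussians. Rescaling rows does not affect the outcomes, so we may regard $g_i$ as a function of $(M,\bx_0)$. Write $H_b$ for the binary entropy and $\Phi$ for the Gaussian distribution function. Then
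\[
I(\bv;Y\mid M,\bx_0)\le\sum_{i=1}^mH(Y_i\mid g_i)\le\frac{4\epsilon m}{\sqrt{2\pi}}\int_{\R}H_b(\Phi(t))\,dt=\cO(\epsilon m).
\]
By Fano's inequality, the best guess of $\bv$ from $(M,\bx_0,Y)$ is correct with probability at most $(\cO(\epsilon m)+\log2)/\log|V|$. This is at most $\frac14$ for suitable $c$ and $C$. With probability at least $\frac12$ over $M$, the conditional success probability of the best guess is therefore at most $\frac12$.

For such an $M$ and any decoder, some $\bv\in V$ makes the decoder fail for at least half of all $\bx_0$. Let $\pi$ be the law of $\bx$ for this $\bv$. Two such signals satisfy $1\pm\ip\bx{\bx'}\ge\frac12(1\pm\ip{\bx_0}{\bx_0'})$, so $d(\bx,\bx')\ge\frac12d(\bx_0,\bx_0')$. Lemma~\ref{lem:sphere} gives $\En_\rho(\pi)\le4$, and the capacity bound follows from Lemma~\ref{lem:cap}(b).
\end{proof}

Thus, with $Q=\min\{\log\frac{en}k,\frac1\epsilon\}$, the superset step reduces the number of measurements needed for this guarantee by a factor $\Omega(Q/\log Q)$.

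\begin{remark}\label{rem:nonempty}
The same argument shows that some exceptional signals must remain for our matrices. Fix $\bx_0=\mathbf e_1$ in the proof above. With probability at least $\frac12$, two different $\bv,\bv'\in V$ give the same Gaussian outcomes, all of them nonzero. For small $\eta>0$, so do $\mathbf e_1+4\epsilon\bv+\eta\bv'$ and $\mathbf e_1+4\epsilon\bv'+\eta\bv$. These $k$-sparse vectors are nonnegative and have the same support, so no nonnegative first block distinguishes them. Their directions are more than $2\epsilon$ apart.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

We give each point $\bz_i$ a private region in the space of fans, and apply the $\epsilon$-net theorem inside each region with a \emph{constant} density parameter. This localization is what avoids a logarithmic loss. The estimate of slab overlaps by inverse distances is the one that relates projections to capacities in geometric measure theory \cite{Mat90}.

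\begin{fact}[\cite{HW87,BEHW89}]\label{fact:net}
Let $\mathcal F$ be a suitably measurable family of sets that cuts out at most $\Pi(t)$ subsets of any $t$ points. Let $0<p\le1$ and $t\ge8/p$. The probability that $t$ independent samples from a distribution all miss some member of $\mathcal F$ of measure at least $p$ is at most $2\,\Pi(2t)\,2^{-pt/2}$.
\end{fact}

The measurability condition holds for the semialgebraic families used here.

\begin{lemma}\label{lem:local}
Fix $0<p\le1$ and let $q\le4k$. Draw $t\ge0$ independent samples from any distribution on $\R^q$. The probability that they all miss some intersection of six open or closed half-spaces of measure at least $p$ is at most $\exp(C_pk-pt/6)$, where $C_p$ depends only on $p$.
\end{lemma}
\begin{proof}
Half-spaces in $\R^q$ have VC dimension $q+1\le5k$. By the Sauer--Shelah lemma, for any $0<\theta\le1$ they cut out at most
\[
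\sum_{i\le5k}\binom{2t}i\le\theta^{-5k}(1+\theta)^{2t}
\]
subsets of $2t$ points. For intersections of six half-spaces we get $\Pi(2t)\le\theta^{-30k}e^{12\theta t}$. Take $\theta=p/72$ and use $2^{-pt/2}\le e^{-pt/3}$ in Fact~\ref{fact:net}. This proves the claim for $t\ge8/p$. For smaller $t$, the claimed bound exceeds $1$ as soon as $C_p\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $U=U(S)$, which does not depend on the fans. If $|U|=1$ then $B_S$ is empty, so assume $|U|\ge2$. Only the coordinates in $U$ matter, so we regard each fan as a standard Gaussian point of $\R^{2|U|}$, where $2|U|\le4k$. Write $P$ for its law. We use repeatedly that $\Pr[|g|\le t]\le t$ for a standard Gaussian $g$.

\emph{Step 1: each set $W(\bx,\bv)$ lies mostly in a slab.}
For orthogonal $\bx,\bv\in\Sigma_U$, the four inner products defining $W(\bx,\bv)$ are independent standard Gaussians. Since $\rho\le1$, there is an absolute constant $0<c_0<1$ with
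\begin{equation}\label{eq:W}
P(W(\bx,\bv))\ge c_0\rho .
\end{equation}
Put
\[
\lambda=1+\frac2{\sqrt{c_0}},\qquad\gamma=\frac{c_0}{8\lambda^2},\qquad Z_i=\{(\ba,\bb):|\ip\ba{\bz_i}|\le\lambda\rho\},
\]
so that $P(Z_i)\le\lambda\rho$. Suppose $\|\bx-\bz_i\|_2\le\rho$, and write $\bz_i=\ip{\bz_i}\bx\bx+\bz'$. Then $\bz'\perp\bx$ and $\|\bz'\|_2\le\rho$. A fan in $W(\bx,\bv)\setminus Z_i$ satisfies both $|\ip\ba\bx|\le\rho$ and $|\ip\ba{\bz'}|>(\lambda-1)\rho$. These two events are independent, so Chebyshev's inequality gives
\begin{equation}\label{eq:slab}
P(W(\bx,\bv)\setminus Z_i)\le\frac\rho{(\lambda-1)^2}=\frac{c_0\rho}4 .
\end{equation}

\emph{Step 2: the slabs are nearly disjoint.}
Let $d_{ij}=d(\bz_i,\bz_j)$. The pair $(\ip\ba{\bz_i},\ip\ba{\bz_j})$ has covariance determinant $d_{ij}^2$, so its density is at most $1/(2\pi d_{ij})$. Hence
\[
P(Z_i\cap Z_j)\le\min\Bigl\{\lambda\rho,\frac{(2\lambda\rho)^2}{2\pi d_{ij}}\Bigr\}\le2\lambda^2\rho\cdot\frac\rho{\rho+d_{ij}} .
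\]
The sets $Z_i'=Z_i\setminus\bigcup_{j\ne i}Z_j$ are pairwise disjoint. Because the tuple is scattered, $P(Z_i\setminus Z_i')\le2\lambda^2\gamma\rho=c_0\rho/4$. Together with \eqref{eq:W} and \eqref{eq:slab}, this yields
\begin{equation}\label{eq:private}
P(W(\bx,\bv)\cap Z_i')\ge\frac{c_0\rho}2
\end{equation}
for all orthogonal $\bx,\bv\in\Sigma_U$ with $\|\bx-\bz_i\|_2\le\rho$. In particular, $c_0\rho/2\le P(Z_i')\le\lambda\rho$. Each set $W(\bx,\bv)$ in \eqref{eq:private} therefore has measure at least $p=c_0/(2\lambda)$ under $P(\,\cdot\mid Z_i')$.

\emph{Step 3: independence.}
For each fan, condition on which of the sets $Z_1',\dots,Z_J'$ contains it, if any. Let $N_i$ be the number of fans in $Z_i'$. Under this conditioning the fans remain independent, and those in $Z_i'$ have law $P(\,\cdot\mid Z_i')$.

If $\bz_i\in B_S^+$, then the fans in $Z_i'$ all miss one of the sets $W(\bx,\bv)$ in \eqref{eq:private}. Call this last event $F_i$. Each $W(\bx,\bv)$ is an intersection of six half-spaces, so by Lemma~\ref{lem:local} the conditional probability of $F_i$ is at most $\exp(C_pk-pN_i/6)$. The events $F_i$ depend on disjoint groups of fans, so they are conditionally independent. Thus
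\[
\Pr[\bz_1,\dots,\bz_J\in B_S^+]\le e^{C_pkJ}\;\E\exp\Bigl(-\frac p6\sum_iN_i\Bigr).
\]
The sum $\sum_iN_i$ is binomial with $N$ trials and success probability $\beta=\sum_iP(Z_i')\ge Jc_0\rho/2$. The expectation therefore equals
\[
\bigl(1-\beta(1-e^{-p/6})\bigr)^N\le\exp\Bigl(-\frac{c_0}2(1-e^{-p/6})\,J\rho N\Bigr).
\]
This proves the lemma with $C_1=C_p$ and $c_1=\frac{c_0}2(1-e^{-p/6})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We first show $m=\Omega(k/\epsilon)$. Fix $S$ of size $k$, discard the rows that vanish on $S$, and put $m'=\max\{m,k-1\}$. Up to a null set, the remaining rows cut $\Sigma_S$ into at most
\[
2\sum_{i\le k-1}\binom{m'}i\le2\Bigl(\frac{em'}{k-1}\Bigr)^{k-1}
\]
cells \cite{Cov65}. The recovered signals in one cell are within $2\epsilon$ of each other, so by Lemma~\ref{lem:sphere} they have measure at most $(2\epsilon)^{k-1}$. Hence $(2e\epsilon m'/(k-1))^{k-1}\ge\frac14$, and so $m'\ge(k-1)/(4e\epsilon)$. As $4e\epsilon<1$, this forces $m=m'$.

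The bound just proved implies the theorem when $n\le8k$, so assume $n>8k$. Write a uniform point of $\Sigma_S$ as $\mathbf g/\|\mathbf g\|_2$ with $\mathbf g$ standard Gaussian. By Markov's inequality, each of the following has probability at most $\frac18$: that $\|\mathbf g\|_2^2>8k$, and that more than $k/4$ coordinates have $|\mathbf g_j|\le\frac1{32}$. If neither occurs, the restriction of the signal to any subset of $S$ of size at least $k/2$ has norm greater than
\[
\Bigl(\frac{k/4}{32^2\cdot8k}\Bigr)^{1/2}>\frac1{200}\ge2\epsilon .
\]
Since $\frac34+\frac12>1$, each $S$ of size $k$ carries a recovered signal $\bx^S$ with this property.

If $|S\cap S'|<k/2$, then looking at the coordinates in $S\setminus S'$ shows $\|\bx^S-\bx^{S'}\|_2>2\epsilon$. These two recovered signals must therefore have different outcomes. Fact~\ref{fact:pack} now gives $3^m\ge(n/(4k))^{k/2}$, so $m=\Omega(k\log\frac{en}k)$.
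\end{proof}

\end{document}
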